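# Projected Sparse Priors: A Rank Threshold for Tractable Inference in Low-Rank GLMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse priors express the belief that few of many covariates matter, but they can produce highly multimodal posteriors. Replacing the design of a generalized linear model (GLM) by a rank-$M$ approximation, as in LR-GLM (Trippe et al., 2019), makes each likelihood evaluation cheaper. We ask whether it also makes the posterior simpler. For designs with delocalized singular vectors, the answer changes when $M$ reaches the expected sparsity $k$, up to logarithmic factors. Below this threshold, spike-and-slab and regularized horseshoe priors project to distributions that are close in total variation to log-concave ones, though they can be far from Gaussian. This yields a polynomial-time sampler at every signal-to-noise ratio, with no randomness assumed of the design. Above the threshold, log-concavity fails for the point-mass spike-and-slab prior. At rank $4k+2$ we give an explicit design on which posterior sampling, even for data drawn from the model, would solve random number partitioning to exponential precision.

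## 1. Introduction

A geneticist studying a complex trait may expect a small fraction of the measured variants to have appreciable effects. A GLM with a sparse prior encodes this belief directly. It also poses two computational challenges: each likelihood evaluation involves a large design matrix, and a sampler may need very many evaluations to move between competing explanations of the data.

Trippe et al. (2019) address the first challenge by keeping only the top $M$ singular directions of the design. Because sparse priors lead to multimodality, they pair this approximation with Markov chain Monte Carlo. They report good results in one horseshoe experiment, and poor mixing in another, with or without the approximation. Their theory does not address whether low rank helps with the second challenge.

In this work, we show that it does and determine how low the rank must be. The approximate likelihood depends on the coefficients only through an $M$-dimensional projection. We study the prior distribution of that projection and establish three properties:

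1. *Convexity.* When the rank is somewhat below the expected sparsity, the projected prior is nearly log-concave, even if the original prior has an atom or an unbounded density.
2. *Tractability.* In the same regime, we can sample the whole coefficient vector in a number of steps that does not depend on the sample size or the signal strength.
3. *Sharpness.* At a constant multiple of the expected sparsity, convexity fails. Under a lattice assumption, so does tractability.

Thus the rank can decide whether polynomial-time inference is possible at all.

## 2. Low-rank GLMs with sparse priors

Let $X\in\mathbb R^{N\times D}$, $D\ge2$, be a design with responses $Y$. Write its rank-$M$ truncated singular value decomposition as $V\operatorname{diag}(\lambda)U^\top$, where $U^\top U=I_M$. The LR-GLM posterior under a prior $\pi$ is

$$\tilde p_\pi(d\beta\mid Y)\propto L(U^\top\beta)\,\pi(d\beta),\qquad L(\gamma)=\exp\sum_{n=1}^N\phi(y_n,x_n^\top U\gamma).$$

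We assume that the log likelihood $\phi(y,\cdot)$ is concave, twice continuously differentiable and bounded above. Linear, logistic, probit and Poisson regression all qualify.

Our priors have independent coordinates of the form

$$\beta_d\mid s_d\sim\mathcal N(0,s_d),\qquad s_d\in[0,1]\text{ i.i.d.},\qquad q:=\mathbb Es_d>0,\qquad k:=qD.$$

Any other upper bound on $s_d$ can be absorbed into $X$. Bernoulli $s_d$ gives the *point-mass spike-and-slab* prior, for which $k$ is the expected number of nonzero coefficients. The class also contains the two-Gaussian prior of George and McCulloch (1993), and the regularized horseshoe (Piironen and Vehtari, 2017) with fixed global scale and slab width.

Let $u_d\in\mathbb R^M$ be the $d$th row of $U$. Our only condition on the design concerns its *leverage*

$$\ell:=\max_d\|u_d\|_2^2\ \ge\ M/D.$$

We call $U$ *delocalized* if $\ell\le2M/D$. This permits perfectly correlated covariates. For example, the *block design*, in which each of $M$ orthogonal covariates is repeated $D/M$ times, has $\ell=M/D$.

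*Table 1. Results for the point-mass spike-and-slab prior and delocalized $U$.*

| Rank | Distance of projected prior from log-concavity | Sampling, for data from the model |
|---|---|---|
| $M\le ck/(2\log^6(D/\delta))$ | at most $\delta$ | polynomial time for every design |
| $M=4k+2$, $k\ge3$ | at least $1/2$ | conditionally hard for an explicit design |

**Related work.** Recent guarantees for sparse posteriors require many nearly isotropic observations. Montanari and Wu (2024) use a log-concave auxiliary variable, following Bauerschmidt and Bodineau (2019), for random designs with $N/D$ large. Kumar et al. (2026) handle every signal-to-noise ratio with $N\gtrsim k^{3/2}\operatorname{polylog}D$ Gaussian measurements. Both treat linear regression. We consider the opposite regime, with deterministic designs and general likelihoods.

For Ising models, a low-rank Gaussian likelihood corresponds to negative spectral outliers. Mikulincer and Sohn (2025) prove rapid mixing with one delocalized outlier.

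The closest precedent for our convexity result is the local Cramér theorem (Grunewald et al., 2009; Menz and Otto, 2013). It shows that an average of many variables with suitably regular densities is log-concave, which corresponds to $M=1$. We allow singular priors and rank within logarithmic factors of the largest possible.

Worst-case sparse regression is NP-hard (Natarajan, 1995), and Gupte et al. (2024) derive average-case hardness from lattice problems for other ensembles. Our lower bound uses the standard Gaussian-slab prior itself.

## 3. The projected prior

Given the variances, $\gamma=U^\top\beta$ is Gaussian with covariance $\sum_ds_du_du_d^\top$. Each summand has norm at most $\ell$, and the sum has mean $qI$. So when $\ell\ll q$, every retained direction averages over many active coefficients. Our first result shows that this averaging is enough for log-concavity. Proofs are collected in the appendices, and TV denotes total variation distance.

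**Theorem 3.1.** *There is a universal $c>0$ with the following property. Suppose $0<\delta\le1/2$ and*

$$\ell\le \frac{c\,q}{\log^6(D/\delta)}.\tag{1}$$

*Then there is a prior $\hat\pi$, depending only on $(\pi,U,\delta)$, such that $\mathrm{TV}(\pi,\hat\pi)\le\delta$ and $U^\top\beta$ has a log-concave density under $\hat\pi$. In particular, $U^\top\beta$ is log-concave under $\tilde p_{\hat\pi}(\cdot\mid Y)$ for every $Y$.*

A small change of prior can matter for atypical data. The next corollary controls its average effect.

**Corollary 3.2.** *Let $\Delta(Y)=\mathrm{TV}(\tilde p_\pi(\cdot\mid Y),\tilde p_{\hat\pi}(\cdot\mid Y))$, and draw $\beta\sim\pi$.*

1. *If $Y$ follows the rank-$M$ model, then $\mathbb E\Delta\le2\delta$.*
2. *In Gaussian linear regression, the same bound holds when $Y$ follows the full model.*
3. *If $Y$ follows the full logistic model, then $\mathbb E\Delta\le\big(\log3+\frac q8\|X-XUU^\top\|_F^2\big)/\log(1/\delta)$.*

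*Remark 3.3.* Theorem 3.1 is not a central limit theorem. For the block design with $k^{2/3}\ll M\ll k/\log^6D$, the projected spike-and-slab prior approaches log-concavity, while its distance from $\mathcal N(0,qI)$ tends to one (Proposition 5.1).

## 4. Sampling below the threshold

### 4.1. A surrogate for the projected prior

Set

$$r=\lceil\log(8D/\delta)\rceil,\quad v_0=\frac q{32r^2},\quad\sigma^2=\frac{v_0}2,\quad\theta=\frac1{4(r+1)},\quad B=16\sqrt{r+1}.$$

The surrogate has two ingredients. The first is a distribution $\mu$ on at most $r+2$ points of $[-B,B]$, with $\mu(0)\ge\theta$, such that $\mu*\mathcal N(0,v_0)$ has the same first $2r+1$ moments as $\beta_d$. Lemma A.1 constructs $\mu$ by Gauss quadrature. This exposes a Gaussian component of variance nearly $q$, even if the prior has none.

The second ingredient gives part of that Gaussian exponential tails, which limits the influence of any one coefficient. Define

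$$\mathcal K=\Big\{h:\max_d|\langle u_d,h\rangle|\le\frac{\sigma}{2B}\Big\},\qquad H_0(x)=\max_{h\in\mathcal K}\Big(\langle h,x\rangle-\tfrac12\|h\|_2^2\Big).$$

With independent $z\sim\mu^{\otimes D}$, $\xi\sim\mathcal N(0,I_M)$ and $\eta\sim p_\eta\propto e^{-H_0}$, the surrogate is

$$\gamma=U^\top z+\sigma(\xi+\eta).\tag{2}$$

We will show that this vector is exactly log-concave.

### 4.2. The sampler

Write $\varphi$ for the standard Gaussian density.

**Algorithm 1.**

*Sample the surrogate posterior.* Start at $z=0$ and repeat steps 1–2 a total of $T$ times.

1. Draw $(\xi,\eta)$ from the log-concave density proportional to $\varphi(\xi)e^{-H_0(\eta)}L(U^\top z+\sigma(\xi+\eta))$.
2. With probability $1/2$, do nothing. Otherwise draw $d$ uniformly and $\zeta\sim\mu$, and put $b=(\zeta-z_d)u_d/\sigma$. Set $z_d=\zeta$ with probability $\min\{1,\varphi(\xi-b)/\varphi(\xi)\}$.
3. After the last repetition, perform step 1 again and define $\gamma$ by (2).

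*Lift to the original coefficients.*

4. For $d=1,\dots,D$, put $K_d=\sum_{j<d}s_ju_ju_j^\top+v_0\sum_{j>d}u_ju_j^\top$. If $K_d\not\succeq(v_0/4)I$, stop and return $U\gamma$. Otherwise draw $s_d$ from its prior reweighted by $\mathcal N(\gamma\mid\sum_{j>d}z_ju_j,\ K_d+s_du_du_d^\top)$.
5. Return $\beta\sim\mathcal N(0,\operatorname{diag}(s))$ conditioned on $U^\top\beta=\gamma$.

We define the prior $\hat\pi$ of Theorem 3.1 as the law obtained by applying steps 4–5 to a prior draw of $(z,\gamma)$ from (2).

**Theorem 4.1.** *Assume (1). There is $T=O(D^2\log^5(D/\delta))$ such that, for every $Y$, the output of Algorithm 1 is within $\delta$ of $\tilde p_{\hat\pi}(\cdot\mid Y)$ in total variation. In cases 1 and 2 of Corollary 3.2, its expected distance from $\tilde p_\pi(\cdot\mid Y)$ is at most $3\delta$.*

*Remark 4.2.* Step 1 can be implemented with the log-concave sampler of Lovász and Vempala (2006), whose cost depends logarithmically on the accuracy and on inner and outer radii of the density. Here $\|x\|_2-\frac12\le H_0(x)\le\frac12\|x\|_2^2$, and evaluating $H_0$ is a convex quadratic program. For unit-noise linear, logistic and probit regression, $-\log L$ is bounded below and grows at most quadratically. The total cost is therefore polynomial in $N$, $D$, $\log(1/\delta)$ and $\log(2+\lambda_1+\|Y\|_2)$, apart from the $D$ scalar draws in step 4. For spike-and-slab priors, those draws are coin flips.

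## 5. Sharpness of the threshold

Throughout this section the prior is the point-mass spike-and-slab.

### 5.1. Failure of log-concavity

**Proposition 5.1.** *Let $\mathrm{dist}$ be the infimal total variation distance from the law of $U^\top\beta$ to a log-concave probability measure, possibly degenerate.*

1. *For every delocalized $U$, $\mathrm{dist}\ge1-\max\{2k/M,e^{-k/4}\}$.*
2. *For the block design with $q\le\frac12$ and $1\le q/\ell\le\frac14\log M$, $\mathrm{dist}\ge1-e^{-\sqrt M}$.*
3. *For the block design with $q\le\frac12$ and $M\le k$, the distance to $\mathcal N(0,qI)$ is at least $1-Ck^2/M^3$, for a universal $C$.*

Part 1 shows that the dependence on $q$ in (1) is optimal. Part 2 shows that one logarithm is necessary. We do not know whether one suffices.

### 5.2. Computational hardness

In *random number partitioning*, we receive $m$ independent standard Gaussians $a_i$ and seek signs $x_i$ that make $|\sum_ix_ia_i|$ small. The algorithm of Karmarkar and Karp (1982) achieves $2^{-\Theta(\log^2m)}$. Vafa and Vaikuntanathan (2025) show that polynomial time cannot achieve $2^{-\log^{3+\varepsilon}m}$, assuming subexponential worst-case hardness of approximating shortest-vector problems on lattices within subexponential factors.

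**Theorem 5.2.** *For each integer $k\ge3$ there is an explicit design with $D=2k^3$, $N=M=4k+2$, $\ell=M/D$ and $\log\lambda_1=O(k\log k)$, all of whose truncations are delocalized, with the following property.*

*Consider unit-noise linear regression with $q=k/D$ and $Y$ drawn from the model. Suppose a polynomial-time algorithm samples the posterior of the support of $\beta$ with expected total variation error at most $1/4$. Then a polynomial-time algorithm solves random number partitioning to precision $2^{-m/10}$ with probability at least $3/4-o(1)$.*

The reduction is unconditional. Under the lattice assumption, exact inference on this design is intractable, while LR-GLM at any rank up to order $k/\log^6k$ is tractable.

**Scope.** Our constant $c$ is very small, so the results identify a scaling law and do not give a numerical rule for choosing $M$. They concern computing the LR-GLM posterior and do not bound its distance from the untruncated posterior. The hard design has exponentially large singular values. Remark 4.2 covers such designs below the threshold, but we do not prove hardness at polynomial signal-to-noise ratios.

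---

## A. Accuracy of the surrogate

Throughout Appendices A–C, put

$$\kappa=\frac{6q}{\theta\sigma^2}=1536\,r^2(r+1),\qquad\epsilon=\frac{B^2\ell}{\sigma^2}=2^{14}r^2(r+1)\frac{\ell}{q}.$$

Choose $c$ in (1) so that $\kappa\epsilon\le1/4$. Then

$$\ell\le\epsilon\le\frac1{6144\,r^3},\qquad \frac{v_0}{\ell}=\frac{2B^2}{\epsilon}.\tag{3}$$

### A.1. Exposing a Gaussian component

Quadrature applied to deconvolved moments is familiar in mixture estimation (Lindsay, 1989; Wu and Yang, 2020). Here we must first show that those moments belong to a positive measure.

**Lemma A.1.** *There is a probability measure $\mu$ on at most $r+2$ points of $[-B,B]$, with $\mu(0)\ge\theta$, such that $\mu*\mathcal N(0,v_0)$ and $\beta_d$ have equal moments through order $2r+1$. In particular, $\mu$ has second moment at most $q$.*

*Proof.* Let $\varphi_v$ be the $\mathcal N(0,v)$ density. For any real $v$, let $m_j(v)$ be the coefficient of $h^j/j!$ in $e^{vh^2/2}$. For $v>0$ and real $v'$, define

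$$\omega_{v',v}(x)=\varphi_{v/2}(x)\sum_{j=0}^r\frac{(2v'/v-1)^j}{2^jj!}\,\mathrm{He}_{2j}\big(x\sqrt{2/v}\big),$$

where $\mathrm{He}_n$ is the probabilists' Hermite polynomial. Its two-sided Laplace transform is

$$e^{vh^2/4}\sum_{j=0}^r\frac{\big((v'-v/2)h^2/2\big)^j}{j!}=e^{v'h^2/2}+O(h^{2r+2}).$$

So its $j$th moment is $m_j(v')$ for $j\le2r+1$.

We use $|\mathrm{He}_n(x)|\le\sqrt{n!}\,e^{x^2/4}$ (Indritz, 1961) and $\sqrt{(2j)!}\le2^jj!$. These give $|\omega_{0,v}|\le\sqrt2(r+1)\varphi_v$. For $-v_0\le v'\le0$ and $v\ge q/4$ we have $2rv_0/v\le1$, so they also give

$$|\omega_{v',v}-\omega_{0,v}|\le\sqrt2\,\varphi_v\sum_{j=1}^r\big[(1+2v_0/v)^j-1\big]\le\frac{4\sqrt2\,r^2v_0}{v}\varphi_v.$$

Now let $v,v'$ be independent copies of $s_d-v_0$, and put $Z=\mathbb E[v;\,v\ge q/4]\ge q/2$. Define

$$\bar f=\mathbb E[\varphi_v;\,v>0],\qquad\theta_0=\mathbb P(v\le0)+\theta\,\mathbb P(v>0)\ge\theta,$$

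$$f=\bar f-\theta\,\mathbb E[\omega_{0,v};\,v>0]+Z^{-1}\mathbb E\big[v(\omega_{v',v}-\omega_{0,v});\,v'\le0,\ v\ge q/4\big].$$

Each correction is at most $(\sqrt2/4)\bar f$ in absolute value, so $\bar f/4\le f\le2\bar f$. Adding the moments of the terms shows that the positive measure $\theta_0\delta_0+f\,dx$ has $j$th moment $\mathbb Em_j(v)$ for $0\le j\le2r+1$. It is therefore a probability measure, and convolving it with $\mathcal N(0,v_0)$ gives the moments $\mathbb Em_j(s_d)=\mathbb E\beta_d^j$.

Obtain $\mu$ by replacing $f\,dx$ with its $(r+1)$-point Gauss quadrature rule, which has positive weights and preserves these moments. It remains to bound a node $x_*$. If $P$ is its degree-$r$ Lagrange polynomial, exactness gives $x_*\int P^2f=\int xP^2f$. The Hermite recurrence gives $\|xP\|\le2\sqrt{r+1}\,\|P\|$ in $L^2(\varphi_v)$ for $0<v\le1$. By Cauchy–Schwarz,

$$\int|x|P^2f\le4\sqrt{r+1}\int P^2\bar f\le B\int P^2f.$$

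Hence $|x_*|\le B$. ∎

### A.2. Changing the tails

**Lemma A.2.** $\mathrm{TV}(p_\eta,\varphi)\le2De^{-r}$.

*Proof.* The functional Santaló inequality (Ball, 1986) states that an even convex $H$ on $\mathbb R^M$ with $0<\int e^{-H}<\infty$ satisfies

$$\int e^{-H}\int e^{-H^*}\le(2\pi)^M,$$

where $H^*$ is the convex conjugate. Here $H_0^*$ equals $\|h\|_2^2/2$ on $\mathcal K$ and $+\infty$ elsewhere. Thus $\int e^{-H_0}\le(2\pi)^{M/2}/\mathbb P(\xi\in\mathcal K)$.

Since $H_0(x)\le\|x\|_2^2/2$, we get $p_\eta\ge\mathbb P(\xi\in\mathcal K)\varphi$. The distance is therefore at most $\mathbb P(\xi\notin\mathcal K)\le2De^{-1/(8\epsilon)}\le2De^{-r}$. ∎

### A.3. Lifting

**Lemma A.3.** $\mathrm{TV}(\hat\pi,\pi)\le\delta$.

*Proof.* We use Lindeberg's replacement method. For $0\le d\le D$, let $\mathsf H_d$ be the law of $(s_1,\dots,s_d,z_{d+1},\dots,z_D,\gamma)$, where the latent variables are independent prior draws and

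$$\gamma\mid s,z\sim\mathcal N\Big(\sum_{j>d}z_ju_j,\ \sum_{j\le d}s_ju_ju_j^\top+v_0\sum_{j>d}u_ju_j^\top\Big).$$

By Lemma A.2, the pair $(z,\gamma)$ in (2) is within $2De^{-r}$ of $\mathsf H_0$.

The matrix Chernoff bound (Tropp, 2012) concerns a sum $K$ of independent positive semidefinite $M\times M$ matrices of norm at most $\ell$. If $\mathbb EK\succeq\alpha I$, then $\mathbb P(K\not\succeq\alpha I/2)\le Me^{-\alpha/(8\ell)}$. We have $\mathbb EK_d\succeq v_0(1-\ell)I\succeq v_0I/2$. So by (3), the test in step 4 fails with probability at most $Me^{-v_0/(16\ell)}\le e^{-r}$, under both $\mathsf H_{d-1}$ and $\mathsf H_d$.

Fix all latent variables except the $d$th, and suppose the test passes. Under either law, $\gamma$ is the same Gaussian vector with covariance $K_d$, plus $u_d$ times an independent scalar $W$. The two laws of $W$ are $\mu*\mathcal N(0,v_0)$ and the law of $\beta_d$. They have equal moments below order $m=2r+2$, and $L^m$ norms at most $2B$.

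After whitening, it suffices to compare the two univariate densities $\mathbb E\varphi(\cdot-hW)$, where $h^2=u_d^\top K_d^{-1}u_d\le4\ell/v_0$. Taylor expansion in $L^1$, with $\|\varphi^{(m)}\|_1\le\sqrt{m!}$, bounds their total variation distance by

$$(2Bh)^m/\sqrt{m!}\le(8\epsilon)^{r+1}\le e^{-r}.$$

So $\mathsf H_{d-1}$ and $\mathsf H_d$ are within $2e^{-r}$ once the $d$th latent variable is deleted. Iteration $d$ of step 4 redraws that variable from its conditional law under $\mathsf H_d$ whenever the test passes. It therefore maps $\mathsf H_{d-1}$ to within $3e^{-r}$ of $\mathsf H_d$.

Finally, step 5 maps $\mathsf H_D$ to $\pi$. The total error is at most $5De^{-r}\le\delta$. ∎

## B. Log-concavity of the surrogate

We use the discrete Bochner method of Boudou et al. (2006). The idea of controlling its off-diagonal terms by positive definiteness appears in Kondratiev et al. (2013), and deriving log-concavity of a marginal from a variance bound goes back to Brascamp and Lieb (1976). Our contribution here is a single positive semidefinite form that controls both the discrete interactions and the continuous Hessian.

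The Brascamp–Lieb inequality states that a density $e^{-W}$ with $\nabla^2W\succ0$ satisfies

$$\operatorname{Var}g\le\mathbb E\langle\nabla g,(\nabla^2W)^{-1}\nabla g\rangle.$$

In particular, $\operatorname{Var}g\le\mathbb E\|\nabla g\|_2^2$ whenever $W-\|\cdot\|_2^2/2$ is convex.

### B.1. Notation

Let $G=e^{-H}=\varphi*p_\eta$. Under (2), the vector $t=\gamma/\sigma$ has the smooth positive density

$$F(t)=\sum_z\mu^{\otimes D}(z)\,G(x),\qquad x:=t-U^\top z/\sigma.$$

Write $\mathbb E_t$ for expectation over $z$ given $t$. Write $\mathbb E_x$ for expectation over $\xi$ given $(t,z)$, which has density $\varphi(\xi)p_\eta(x-\xi)/G(x)$.

A *mark* is a pair $a=(d,\zeta)$, where $\zeta\ne0$ is in the support of $\mu$. It is *available* if $z_d=0$, in which case $z+a$ denotes the result of setting $z_d=\zeta$. We write $a\in z$ if $z_d=\zeta$, and then $z-a$ resets $z_d$ to zero. Unqualified sums run over available marks, and $\sum'$ runs over ordered pairs of available marks at different sites.

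Put $b_a=\zeta u_d/\sigma$ and

$$\rho_a=\frac{\mu(\zeta)}{\mu(0)}\frac{G(x-b_a)}{G(x)},\qquad\Gamma_{aa'}=\frac{G(x-b_a-b_{a'})\,G(x)}{G(x-b_a)\,G(x-b_{a'})}.$$

We have $\|b_a\|_2^2\le\epsilon$. By the definition of $\mathcal K$, translation by $b_a$ changes $H_0$, and hence $H$, by at most $1/2$. Therefore $\Gamma_{aa'}\le e$ and

$$\sum_{a\text{ at site }d}\rho_ab_ab_a^\top\preceq\frac\kappa3u_du_d^\top,\qquad\sum_a\rho_ab_ab_a^\top\preceq\frac\kappa3I.\tag{4}$$

For a function $g$ of $z$, let $g_a=g(z+a)-g(z)$ and $\mathcal D(g)=\sum_a\rho_ag_a^2$.

### B.2. A pointwise inequality

Fix $(t,z)$. By Brascamp–Lieb, the bilinear form

$$\mathcal Q(f,f')=\mathbb E_x\langle\nabla f,\nabla f'\rangle-\operatorname{Cov}_x(f,f')$$

on functions of $\xi$ is positive semidefinite. Write $\mathcal Q(f)=\mathcal Q(f,f)$.

Let $R_a(\xi)=\varphi(\xi-b_a)/\varphi(\xi)$, so that $\mathbb E_xR_a=G(x-b_a)/G(x)\le2$. Put

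$$e_a=R_a/\mathbb E_xR_a,\qquad\Psi_g=\sum_a\rho_ag_ae_a.$$

**Lemma B.1.** *We have $\mathbb E_xe_a^2\le3$, $\ \mathcal Q(\Psi_g)\le\kappa\mathcal D(g)$, and*

$${\sum}'\rho_a\rho_{a'}(1-\Gamma_{aa'})g_ag_{a'}\ge\mathcal Q(\Psi_g)-\tfrac12\mathcal D(g).$$

*Proof.* Let $J=\langle b_a,b_{a'}\rangle$. Multiplying the two exponentials gives $\mathbb E_x[e_ae_{a'}]=e^J\Gamma_{aa'}$. In particular, $\mathbb E_xe_a^2\le e^{1+\epsilon}\le3$.

Since $\nabla e_a=e_ab_a$, Cauchy–Schwarz and (4) give

$$\mathcal Q(\Psi_g)\le\mathbb E_x\Big\|\sum_a\rho_ag_ae_ab_a\Big\|_2^2\le\kappa\mathcal D(g).$$

Let $\Psi_{g,d}$ be the part of $\Psi_g$ coming from site $d$. The same argument gives $\sum_d\mathcal Q(\Psi_{g,d})\le\kappa\ell\,\mathcal D(g)$.

Next, $\mathcal Q(e_a,e_{a'})=1-(1-J)e^J\Gamma_{aa'}$. Since $|(1-J)e^J-1|\le J^2$ for $|J|\le1$,

$$|1-\Gamma_{aa'}-\mathcal Q(e_a,e_{a'})|\le3\langle b_a,b_{a'}\rangle^2.$$

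By (4), $3\sum_{a'}\rho_{a'}\langle b_a,b_{a'}\rangle^2\le\kappa\epsilon$. Using $2|g_ag_{a'}|\le g_a^2+g_{a'}^2$, the sum in the lemma is therefore at least

$$\mathcal Q(\Psi_g)-\sum_d\mathcal Q(\Psi_{g,d})-\kappa\epsilon\,\mathcal D(g).$$

The claim follows from $\kappa(\ell+\epsilon)\le1/2$. ∎

### B.3. Two variance bounds

**Proposition B.2.** *Fix $t$ and a direction $w\in\mathbb R^M$, and let $\psi(z)=\partial_wH(x)$. For every $g$,*

$$\operatorname{Var}_tg\le2\,\mathbb E_t\mathcal D(g),\qquad\operatorname{Var}_t\psi\le2\kappa\,\partial_w^2(-\log F)(t).$$

*In particular, $F$ is log-concave.*

*Proof.* Define the birth–death generator $\mathcal L=\mathcal L^+-\mathcal L^-$ by

$$\mathcal L^+g=\sum_a\rho_ag_a,\qquad\mathcal L^-g=\sum_{a\in z}\big(g(z)-g(z-a)\big).$$

The rate $\rho_a$ is the ratio of the conditional probabilities of $z+a$ and $z$. So for any function $\Phi$,

$$\mathbb E_t\sum_{a\in z}\Phi(a,z-a)=\mathbb E_t\sum_a\rho_a\Phi(a,z).\tag{5}$$

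Thus $\mathcal L$ is reversible, with $-\mathbb E_t[f\mathcal Lg]=\mathbb E_t\sum_a\rho_af_ag_a$. It is also irreducible.

Let $g_{aa'}=g(z+a+a')-g(z+a)-g(z+a')+g(z)$. Using (5) and $\rho_{a'}(z+a)=\rho_{a'}\Gamma_{aa'}$, we find

$$\begin{aligned}
\mathbb E_t(\mathcal L^-g)^2&=\mathbb E_t\mathcal D(g)+\mathbb E_t{\sum}'\rho_a\rho_{a'}\Gamma_{aa'}(g_a+g_{aa'})(g_{a'}+g_{aa'}),\\
\mathbb E_t[\mathcal L^-g\,\mathcal L^+g]&=\mathbb E_t{\sum}'\rho_a\rho_{a'}\Gamma_{aa'}\,g_a(g_{a'}+g_{aa'}),\\
\mathbb E_t(\mathcal L^+g)^2&\ge\mathbb E_t{\sum}'\rho_a\rho_{a'}g_ag_{a'}.
\end{aligned}$$

The last line drops one square per site. Combining these, symmetrizing in $a,a'$ and applying Lemma B.1,

$$\begin{aligned}
\mathbb E_t(\mathcal Lg)^2&\ge\mathbb E_t\Big[\mathcal D(g)+{\sum}'\rho_a\rho_{a'}\big((1-\Gamma_{aa'})g_ag_{a'}+\Gamma_{aa'}g_{aa'}^2\big)\Big]\\
&\ge\mathbb E_t\big[\tfrac12\mathcal D(g)+\mathcal Q(\Psi_g)\big].
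\end{aligned}\tag{6}$$

Applied to eigenfunctions, (6) shows that $-\mathcal L$ has spectral gap at least $1/2$. This is the first claim.

For the second, let $e_0(\xi)=\langle w,\xi\rangle$. Differentiating the Gaussian factor in $G$ gives

$$\psi=\mathbb E_xe_0,\qquad\partial_w^2H(x)=\mathcal Q(e_0),\qquad\partial_wH(x-b_a)=\mathbb E_x[e_ae_0]-\langle w,b_a\rangle.$$

Hence $\psi_a=-\mathcal Q(e_0,e_a)$, with no error term.

Choose $g$ with $-\mathcal Lg=\psi-\mathbb E_t\psi$. By (6) and $\mathcal Q(\Psi_g)\le\kappa\mathcal D(g)$,

$$\begin{aligned}
\operatorname{Var}_t\psi&=2\,\mathbb E_t\sum_a\rho_a\psi_ag_a-\mathbb E_t(\mathcal Lg)^2\\
&\le\mathbb E_t\Big[-2\mathcal Q(e_0,\Psi_g)-\Big(1+\frac1{2\kappa}\Big)\mathcal Q(\Psi_g)\Big]\le\frac{2\kappa}{1+2\kappa}\,\mathbb E_t\mathcal Q(e_0).
\end{aligned}$$

The last step completes the square in $\mathcal Q$. Finally,

$$\partial_w^2(-\log F)=\mathbb E_t\mathcal Q(e_0)-\operatorname{Var}_t\psi\ge\frac{\operatorname{Var}_t\psi}{2\kappa}.\qquad∎$$

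## C. Proofs for Sections 3 and 4

### C.1. Proof of Theorem 3.1

Lifting always preserves $U^\top\beta=\gamma$. The theorem therefore follows from Lemma A.3 and Proposition B.2, since $L$ is log-concave. ∎

### C.2. Proof of Corollary 3.2

Under the rank-$M$ model, the two priors give joint laws of $(\beta,Y)$ within $\delta$ of each other, and hence marginal laws of $Y$ within $\delta$. The triangle inequality gives part 1.

In linear regression, both posteriors depend on $Y$ only through $V^\top Y$. Since $V^\top X=\operatorname{diag}(\lambda)U^\top$, this statistic has the same law under the full and rank-$M$ models. This gives part 2.

For part 3, let $Q$ and $P$ be the laws of $Y$ under the full and rank-$M$ models. Bernoulli laws with logits $a,a'$ have Kullback–Leibler divergence at most $(a-a')^2/8$, so $\mathrm{KL}(Q\|P)\le\frac q8\|X-XUU^\top\|_F^2$. Also $\mathbb E_P\delta^{-\Delta}\le1+\mathbb E_P\Delta/\delta\le3$. Now apply $\mathbb E_Qf\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^f$ with $f=\Delta\log(1/\delta)$. ∎

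### C.3. Proof of Theorem 4.1

Let $\nu(t,z)\propto\mu^{\otimes D}(z)G(x)L(\sigma t)$ be the surrogate posterior. The likelihood does not change the conditional laws $\mathbb E_t$ and $\mathbb E_x$.

**A posterior variance bound.** The $t$-marginal $e^{-W}$ satisfies $\nabla^2W\succeq-\nabla^2\log F$. For $\bar g(t)=\mathbb E_tg$, Proposition B.2 gives

$$(\partial_w\bar g)^2=\operatorname{Cov}_t(g,\psi)^2\le2\kappa\operatorname{Var}_t(g)\,\partial_w^2W\qquad\text{for all }w.$$

By Brascamp–Lieb, $\operatorname{Var}_\nu\bar g\le2\kappa\,\mathbb E_\nu\operatorname{Var}_tg$. If the Hessian is singular, add $\alpha\|t\|_2^2$ to $W$ and let $\alpha\downarrow0$. The law of total variance then gives

$$\operatorname{Var}_\nu g\le2(1+2\kappa)\,\mathbb E_\nu\mathcal D(g).\tag{7}$$

**The spectral gap.** Step 1 draws $(t,\eta)$ given $z$, and step 2 is a lazy Metropolis update of $z$ given $(t,\eta)$. The resulting chain on $z$ is therefore lazy and reversible for $\nu$.

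We have $\min(1,R)\ge R/3-R^2/36$ for $R\ge0$, and $\mathbb E_xR_a^2\le3(\mathbb E_xR_a)^2\le6\,\mathbb E_xR_a$. Hence $\mathbb E_x\min(1,R_a)\ge\mathbb E_xR_a/6$. Keeping only transitions between $z$ and $z+a$, the chain's Dirichlet form is at least

$$\frac1{2D}\,\mathbb E_\nu\sum_{a=(d,\zeta)}\mu(\zeta)\,\mathbb E_x[\min(1,R_a)]\,g_a^2\ge\frac\theta{12D}\,\mathbb E_\nu\mathcal D(g).$$

By (7), its spectral gap is at least $\theta/(24D(1+2\kappa))=\Omega(1/(Dr^4))$.

**The starting point.** Since $G(t-U^\top z/\sigma)\le e^{D/2}G(t)$, we have $\nu(z=0)\ge\theta^De^{-D/2}$. The total variation error after $T$ steps is at most $\nu(z=0)^{-1/2}e^{-T\cdot\mathrm{gap}}$. This is at most $\delta$ for some $T=O(D^2r^5)$.

Lifting preserves $\gamma$, and the likelihood depends only on $\gamma$. Lifting therefore maps $\nu$ to $\tilde p_{\hat\pi}(\cdot\mid Y)$. The last claim follows from Corollary 3.2. ∎

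## D. Proofs for Section 5

### D.1. Proof of Proposition 5.1

Let $S$ be the support of $\beta$ and $W_S=\operatorname{span}\{u_d:d\in S\}$. Given $S$, the vector $\gamma=U^\top\beta$ is a nondegenerate Gaussian on $W_S$.

A log-concave measure has a density on the affine hull of its support (Borell, 1975). If $W$ is the linear span of that support, the measure therefore gives mass one to $W\setminus\bigcup_{W_S\subsetneq W}W_S$. Almost surely, $\gamma$ lies in this set only when $W_S=W$. Hence

$$\mathrm{dist}\ge1-\max_W\mathbb P(W_S=W).$$

For part 1, if $\dim W>M/2$, Markov's inequality for $|S|$ bounds the probability by $2k/M$. Otherwise the squared distances of the rows $u_d$ from $W$ sum to at least $M/2$. So at least $M/(2\ell)\ge D/4$ rows lie outside $W$. They are all inactive with probability at most $e^{-k/4}$.

For part 2, blocks are empty independently, each with probability $\alpha=(1-q)^{1/\ell}\in[M^{-1/2},e^{-1}]$. Every pattern of empty blocks has probability at most $(1-\alpha)^M\le e^{-\sqrt M}$.

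For part 3, the variables $\mathrm{He}_4(\gamma_i/\sqrt q)$ are independent with mean $3(1-q)M/k$. Their variances are universally bounded because $k/M\ge1$. Under $\mathcal N(0,qI)$ they have mean zero and variance $24$. Chebyshev's inequality for their sum gives the claim. ∎

### D.2. Proof of Theorem 5.2

**The design.** Put $n=k^3$ and index the $D=2n$ covariates by $(j,\pm)$, for $0\le j<n$. The columns of $\sqrt D\,U$ are the functions

$$1,\qquad\sqrt2\cos(2\pi fj/n),\ \ \sqrt2\sin(2\pi fj/n)\quad(1\le f\le2k),\qquad\pm1.$$

Then $U^\top U=I_M$ and $\ell=M/D$. Every entry of $U$ has square at most $2/D$, so every truncation is delocalized.

Let $\Lambda=n^{5k}$ and $\alpha=2^{-k/4}$. Form $X$ by multiplying the first $M-1$ rows of $\sqrt D\,U^\top$ by distinct integers in $[\Lambda,2\Lambda]$, and the last row by $1/\alpha$.

Put $g_j=\beta_{j,+}+\beta_{j,-}$ and $t=\alpha Y_M$. The first $M-1$ responses depend on $\beta$ only through $g$. So $Y$ can be generated from $(g,t)$ and fresh noise.

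**A posterior draw gives a partition.** Let $\beta'$ be a posterior draw, with pair sums $g'$. Set $x_j=-1$ if $(j,-)$ is in its support, and $x_j=1$ otherwise.

The pair $(\beta',Y)$ has the same law as $(\beta,Y)$. So with probability $1-o(1)$, each of $\beta,\beta'$ has at most $2k$ nonzero entries, has all residuals at most $k$ in absolute value, and has no pair with both entries nonzero. The last property uses $nq^2=1/(4k)$.

On this event, $w=g-g'$ has at most $4k$ nonzero entries. With $\omega=e^{2\pi i/n}$, it satisfies $|\sum_jw_j\omega^{fj}|\le2k/\Lambda$ for $|f|\le2k$.

For $j$ in the support of $w$, take the polynomial that equals $1$ at $\omega^j$ and vanishes at the other support points. It has degree below $4k$. Its coefficients have $\ell_1$ norm at most $n^{4k}$, because distinct $n$th roots of unity are at least $4/n$ apart. Combining the Fourier bounds with these coefficients, starting at frequency $-2k$, gives $|w_j|\le2k\,n^{-k}$.

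Thus $\|w\|_1\le\alpha$ for large $k$. The last residual of $\beta'$ gives $|\sum_jx_jg'_j-t|\le k\alpha$, so

$$\Big|\sum_jx_jg_j-t\Big|\le(k+1)\alpha.\tag{8}$$

Using the assumed sampler in place of $\beta'$, (8) holds with probability at least $3/4-o(1)$.

**The target is nearly independent of the weights.** Let $J$ be the set of nonempty pairs and $K=|J|$. Up to $o(1)$ in total variation, the $g_j$ for $j\in J$ are independent standard Gaussians, and

$$t=\sum_{j\in J}\varepsilon_jg_j+\alpha Z,$$

with independent uniform signs $\varepsilon_j$ and $Z\sim\mathcal N(0,1)$.

Condition on $J$ with $|K-k|\le k^{2/3}$, an event of probability $1-o(1)$. Call this law of $(g,t)$ $P$, and let $Q$ be the product of its marginals. For independent sign vectors $\varepsilon,\varepsilon'$, put $\varrho=\langle\varepsilon,\varepsilon'\rangle/(K+\alpha^2)$. Integrating first over $g$ and then standardizing $t$ gives

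$$\mathbb E_Q\Big(\frac{dP}{dQ}\Big)^2=\mathbb E\int\frac{e^{-u^2/(1+\varrho)}}{2\pi\sqrt{1-\varrho^2}\,\varphi(u)}\,du=\mathbb E\frac1{1-\varrho}.$$

The event $\varepsilon=\varepsilon'$ contributes at most $2^{-K}(K+1)/\alpha^2=o(1)$. Off that event, $(1-\varrho)^{-1}\le K+1$. Also $\mathbb P(|\varrho|>K^{-1/4})\le2e^{-\sqrt K/2}$. The expectation is thus $1+o(1)$, and $\mathrm{TV}(P,Q)=o(1)$.

**The reduction.** Given $a_1,\dots,a_m$, let $k=\lfloor m/2\rfloor$ and draw $J$ from its prior, failing if $K>m$. Place $a_1,\dots,a_K$ on $J$ to form $g$, and set $t=\sum_{i>K}a_i$.

For typical $K$, the laws $\mathcal N(0,m-K)$ and $\mathcal N(0,K+\alpha^2)$ are within $o(1)$. So this $(g,t)$ is within $o(1)$ of its law under the model.

Generate $Y$ and run the sampler. Give the first $K$ numbers the signs $x_j$ and the remaining numbers the sign $-1$. By (8), with probability at least $3/4-o(1)$ the signed sum has absolute value at most $(k+1)2^{-k/4}$, which is below $2^{-m/10}$ for large $m$. ∎

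## References

- Ball, K. (1986). *Isometric problems in $\ell_p$ and sections of convex sets.* PhD thesis, Cambridge.
- Bauerschmidt, R. and Bodineau, T. (2019). A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.*
- Borell, C. (1975). Convex set functions in $d$-space. *Period. Math. Hungar.*
- Boudou, A.-S., Caputo, P., Dai Pra, P. and Posta, G. (2006). Spectral gap estimates for interacting particle systems via a Bochner-type identity. *J. Funct. Anal.*
- Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*
- George, E. I. and McCulloch, R. E. (1993). Variable selection via Gibbs sampling. *JASA.*
- Grunewald, N., Otto, F., Villani, C. and Westdickenberg, M. G. (2009). A two-scale approach to logarithmic Sobolev inequalities and the hydrodynamic limit. *Ann. IHP Probab. Stat.*
- Gupte, A., Vafa, N. and Vaikuntanathan, V. (2024). Sparse linear regression and lattice problems. *TCC.*
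- Indritz, J. (1961). An inequality for Hermite polynomials. *Proc. AMS.*
- Karmarkar, N. and Karp, R. M. (1982). The differencing method of set partitioning. Technical report, UC Berkeley.
- Kondratiev, Y., Kuna, T. and Ohlerich, N. (2013). Spectral gap for Glauber type dynamics for a special class of potentials. *Electron. J. Probab.*
- Kumar, S., Sarkar, P., Tian, K. and Zhu, Y. (2026). High-magnetization sampling at low temperatures: Ising models and Bayesian sparse linear regression. arXiv:2609.08873.
- Lindsay, B. G. (1989). Moment matrices: applications in mixtures. *Ann. Statist.*
- Lovász, L. and Vempala, S. (2006). Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. *FOCS.*
- Menz, G. and Otto, F. (2013). Uniform logarithmic Sobolev inequalities for conservative spin systems with super-quadratic single-site potential. *Ann. Probab.*
- Mikulincer, D. and Sohn, Y. (2025). Fast mixing in Ising models with a negative spectral outlier via Gaussian approximation. arXiv:2512.22803.
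- Montanari, A. and Wu, Y. (2024). Provably efficient posterior sampling for sparse linear regression via measure decomposition. arXiv:2406.19550.
- Natarajan, B. K. (1995). Sparse approximate solutions to linear systems. *SIAM J. Comput.*
- Piironen, J. and Vehtari, A. (2017). Sparsity information and regularization in the horseshoe and other shrinkage priors. *Electron. J. Stat.*
- Trippe, B. L., Huggins, J. H., Agrawal, R. and Broderick, T. (2019). LR-GLM: High-dimensional Bayesian inference using low-rank data approximations. *ICML.* arXiv:1905.07499.
- Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- Vafa, N. and Vaikuntanathan, V. (2025). Symmetric perceptrons, number partitioning and lattices. *STOC.*
- Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*
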